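# Sharp Ranking of Graph Convolutions on Sparse Random Graphs using Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of a Graph Convolutional Network (GCN) depends on how the adjacency matrix is normalized. Sabanayagam, Esser and Ghoshdastidar (2023) ranked four normalizations by computing the Neural Tangent Kernel (NTK) of a linear GCN on the *expected* adjacency matrix of a Degree Corrected Stochastic Block Model. They left open what happens on a sampled graph, and whether the ranking describes the error of the trained network.

We answer both questions for every convolution $\mathbf D^{-a}\mathbf A\mathbf D^{-b}$, at all depths, and down to the connectivity threshold. We prove that:
(i) the NTK of the sampled graph and the output of the trained network have explicit expansions that hold at every node;
(ii) at depth $d$ and average degree $\Delta$, the threshold number of labels for learning in squared error is of order $n/\Delta^{d+1}$;
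(iii) each convolution has an explicit misclassification exponent and a sharp threshold for exact recovery;
(iv) row normalization is the only convolution that attains the information-theoretic exponent for every labelled set.
With two classes and two labelled nodes of different expected degrees, the ranking row $\succ$ symmetric $\succ$ column $\succ$ unnormalized is strict. For other labelled sets, the middle two can change places.

## 1 Introduction

A GCN propagates information by multiplying node representations with a convolution $\mathbf S$, built from the adjacency matrix $\mathbf A$ and the degree matrix $\mathbf D$. The usual choice is $\mathbf S_{sym}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ (Kipf & Welling, 2017). Alternatives are $\mathbf S_{row}=\mathbf D^{-1}\mathbf A$, $\mathbf S_{col}=\mathbf A\mathbf D^{-1}$ and $\mathbf S_{adj}\propto\mathbf A$.

Sabanayagam et al. (2023, Theorem 4) compare these choices for linear GCNs with orthonormal features under the Degree Corrected Stochastic Block Model (DC-SBM). They replace $\mathbf A$ by $\mathbb E\mathbf A$ and compute the four NTKs. From the way the degree corrections enter the formulas, they propose the order row $\succ$ sym $\succ$ col $\succ$ adj.

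This leaves two gaps. First, a sparse graph is far from its expectation. At logarithmic average degree, some degrees differ from their means by a constant factor, and a deep network divides by these degrees many times. Second, the shape of a kernel is not an error rate. On the expected graph, least squares with any of the four kernels labels every node correctly, so differences in accuracy must come from the randomness of the edges. This leads to our question: *how many nodes does each trained network misclassify on a sampled graph?*

**Contributions.** We keep the network of Sabanayagam et al. (2023, Theorem 4) and remove the population assumption.

**(i)** In Section 4, we extend their theorem to sampled graphs, simultaneously for all depths. The classes may have different sizes and degree profiles.

**(ii)** In Section 5, we determine the trained output at every node, its squared error, and the number of labels it needs.

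**(iii)** In Section 6, we derive the exact error exponent of every convolution, characterize the optimal ones, and establish where the proposed ranking holds.

Section 7 discusses related work and limitations. All proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$. Positive constants $c,C$ may change between occurrences. They depend only on $K,a,b$ and the constants of Assumption 2, and never on the depth or the training time.

## 2 Neural Tangent Kernel and the Trained Network

There are $n$ nodes and a fixed number $K\ge2$ of classes. Node $i$ has class $z_i$, and $\mathbf Z\in\{0,1\}^{n\times K}$ is the one-hot matrix of the classes. Labels are observed on a deterministic set $T$ of size $m$, whose part in class $k$ is $T_k$. Let $\mathbf I_T$ be the diagonal indicator matrix of $T$.

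**Assumption 1 (Network).** The GCN has linear activations, $d\ge1$ hidden layers of infinite width, and features with $\mathbf X\mathbf X^\top=\mathbf I_n$.

Put $L=d+1$. By Sabanayagam et al. (2023, Theorem 1), the NTK equals $L\,\mathbf\Theta_d$, where
$$\mathbf\Theta_d=\mathbf S^L(\mathbf S^L)^\top .$$
At infinite width, gradient flow on the squared loss is kernel gradient flow (Jacot et al., 2018). Absorbing scalar factors into time, the output averaged over the initialization solves
$$\dot{\mathbf F}_t=\mathbf\Theta_d\mathbf I_T(\mathbf Z-\mathbf F_t),\qquad \mathbf F_0=\mathbf 0. \tag{1}$$
We call $\mathbf F_t$ the *trained network*. It assigns node $i$ to the class $\arg\max_k(\mathbf F_t)_{ik}$.

## 3 Theoretical Framework

**Random Graph Model.** The matrix $\mathbf A$ is symmetric, with independent Bernoulli entries on and above the diagonal and mean $\mathbf M$. Let $\Delta$ be the average expected degree and $\theta_i\Delta$ the expected degree of node $i$. Every DC-SBM (Karrer & Newman, 2011) can then be written as
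$$M_{ij}=\frac{\Delta}{n}\,\theta_i\theta_jB_{z_iz_j}$$
with a symmetric $K\times K$ matrix $\mathbf B$.

**Assumption 2 (Sampled DC-SBM).** There are constants $c_0,\eta>0$ such that:

- all $\theta_i$ and $B_{kl}$ lie in $[c_0,1/c_0]$, and the singular values of $\mathbf B$ are at least $c_0$;
- each class has at least $c_0n$ nodes and at least $c_0m$ labelled nodes;
- $\min_i\theta_i\Delta\ge(1+\eta)\log n$.

**Remark on Assumption 2.** The last condition places the graph just above the threshold for isolated nodes, at which $\mathbf D^{-1}$ ceases to exist. Homophilic and heterophilic graphs are both included, and so is the case of one label per class.

**Definition 1 (Convolutions).** Let $\hat{\mathbf D}=\mathbf D/\Delta=\mathrm{diag}(\hat\theta_i)$. For fixed real $a,b$, set $\mathbf S=\hat{\mathbf D}^{-a}(\mathbf A/\Delta)\hat{\mathbf D}^{-b}$ and $s=1-a-b$. The row, sym, col and adj convolutions correspond to $(a,b)=(1,0)$, $(\frac12,\frac12)$, $(0,1)$ and $(0,0)$.

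**Population Quantities.** Let $\bar{\mathbf D}=\mathrm{diag}(\theta_i)$ and $\nu_k=n^{-1}\sum_{j:z_j=k}\theta_j^{1+s}$. Define
$$\bar{\mathbf U}=\bar{\mathbf D}^{1-a}\mathbf Z,\quad \bar{\mathbf V}=\bar{\mathbf D}^{1-b}\mathbf Z\,\mathrm{diag}(\nu)^{-1},\quad \bar{\mathbf\Lambda}=\mathbf B\,\mathrm{diag}(\nu),\quad \bar{\mathbf G}=\bar{\mathbf V}^\top\bar{\mathbf V}/n .$$
Replacing $\mathbf A$ by $\mathbf M$ turns $\mathbf S$ into $\bar{\mathbf S}=\bar{\mathbf U}\bar{\mathbf\Lambda}\bar{\mathbf V}^\top/n$. Since $\bar{\mathbf V}^\top\bar{\mathbf U}=n\mathbf I$, the population kernel is
$$\bar{\mathbf\Theta}_d=\tfrac1n\,\bar{\mathbf U}\,\bar{\mathbf\Lambda}^L\bar{\mathbf G}(\bar{\mathbf\Lambda}^L)^\top\,\bar{\mathbf U}^\top. \tag{2}$$
Theorem 4 of Sabanayagam et al. (2023) evaluates this kernel for two balanced classes.

Let $\mu\ge c$ be the smallest modulus of an eigenvalue of $\bar{\mathbf\Lambda}$, and put $\varepsilon=\Delta^{-1/2}$. Throughout, $\omega\le\log\log n$ is any sequence tending to infinity, however slowly.

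## 4 The Structure of the Population NTK Survives Sampling at Every Depth

On a sampled graph, the features $\bar{\mathbf U}$ have to be replaced by weighted counts of the neighbours in each class:
$$\mathbf U^*=\hat{\mathbf D}^{-a}(\mathbf A/\Delta)\,\bar{\mathbf D}^{s}\mathbf Z\,\bar{\mathbf\Lambda}^{-1}.$$
Row $i$ of $\mathbf U^*$ depends only on the edges at node $i$. If $\mathbf A=\mathbf M$, then $\mathbf U^*=\bar{\mathbf U}$.

**Theorem 1 (NTK of the sampled graph).** *Let Assumptions 1 and 2 hold. W.h.p. there are $K\times K$ matrices $\mathbf\Lambda,\mathbf G$ with $\|\mathbf\Lambda-\bar{\mathbf\Lambda}\|+\|\mathbf G-\bar{\mathbf G}\|\le C\varepsilon$ such that, simultaneously for all $d\ge1$,*
$$\mathbf\Theta_d=\tfrac1n\,\mathbf U_d\,\mathbf\Lambda^L\mathbf G(\mathbf\Lambda^L)^\top\,\mathbf U_d^\top+\mathbf N_d,\qquad \mathbf 0\preceq\mathbf N_d\preceq(C/\Delta)^L\mathbf I,$$
*where $\mathbf U_d\in\mathbb R^{n\times K}$ satisfies*
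$$\|\mathbf U_d-\bar{\mathbf U}\|_F\le C\varepsilon\sqrt n,\qquad \|\mathbf U_d-\mathbf U^*\|_{\max}\le C\omega\varepsilon .$$

**Comparison with the population kernel.** The smallest nonzero eigenvalue of (2) is of order $\mu^{2L}$. For the three normalized convolutions $\mu<1$, so an additive error of order $\varepsilon$ would hide it at large depth. In Theorem 1, the remainder decays much faster than $\mu^{2L}$, and the error in the features does not grow with $d$.

## 5 The Trained Network Takes a Weighted Vote among Neighbours

Define $\boldsymbol\beta=\mathrm{diag}(\beta_1,\dots,\beta_K)$ by
$$\beta_k=\frac{\sum_{i\in T_k}\theta_i^{1-a}}{\sum_{i\in T_k}\theta_i^{2-2a}} .$$

**Theorem 2 (Output at every node).** *Let Assumptions 1 and 2 hold. For a sufficiently large constant $C$, put*
$$e_1=t\Big(\frac C\Delta\Big)^L,\qquad e_2=\frac{n}{m\,t\,(\mu-C\varepsilon)^{2L}} .$$
*W.h.p., simultaneously for all $d\ge1$ and $t>0$ with $e_1\le1$,*
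$$\begin{aligned} n^{-1/2}\|\mathbf F_t-\bar{\mathbf U}\boldsymbol\beta\|_F&\le C(\omega\varepsilon+e_1+e_2),\\ \|\mathbf F_t-\mathbf U^*\boldsymbol\beta\|_{\max}&\le C(\omega\varepsilon+\omega e_1\sqrt{\log n}+e_2).\end{aligned}$$
*If $m=K$, both bounds also hold at $t=\infty$ with right-hand side $C\omega\varepsilon+n(C/\Delta)^L$.*

We call a sequence $(d,t)=(d_n,t_n)$ *admissible* in either of two cases:

- $e_1\sqrt{\log n}+e_2\to0$;
- $m=K$, $t=\infty$ and $n(C/\Delta)^L\to0$.

Admissible times exist whenever $m(c\Delta)^L\gg n\sqrt{\log n}$. There is no upper limit on the depth.

For admissible training, the score of class $k$ is a weighted vote. Neighbour $j$ has weight $\theta_j^{s}$, and the result is multiplied by $\beta_k$. Row normalization makes both factors equal to one.

**Corollary 1 (Squared error).** *Under Assumptions 1 and 2, if $e_1+e_2\to0$, then*
$$\mathrm{MSE}:=\tfrac1n\|\mathbf F_t-\mathbf Z\|_F^2=\tfrac1n\sum_i(\beta_{z_i}\theta_i^{1-a}-1)^2+o_P(1).$$
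*Suppose also that the empirical laws of the $\theta_i$ in every class and in every $T_k$ converge to the law of one non-constant variable $\vartheta$. Then the limit is $1-(\mathbb E\vartheta^{1-a})^2/\mathbb E\vartheta^{2-2a}$, and the four limits satisfy*
$$0=\mathrm{MSE}_{row}<\mathrm{MSE}_{sym}<\mathrm{MSE}_{col}=\mathrm{MSE}_{adj}<1 .$$

### 5.1 Impact of Depth on the Number of Labels

Times with $e_1+e_2\to0$ exist when $m(c\Delta)^L\gg n$. This condition is sharp up to the constant.

**Proposition 1 (Too few labels).** *Under Assumptions 1 and 2, there is a constant $C$ such that $m(C\Delta)^L=o(n)$ implies $\sup_t\|\mathbf F_t\|_F^2=o_P(n)$. In that case $\mathrm{MSE}\to1$ in probability, uniformly in $t$.*

At fixed depth, the threshold for learning in squared error is therefore $m\asymp n/\Delta^{d+1}$. For bounded $m$ and $\Delta=n^{o(1)}$, the threshold depth is $(1+o(1))\log n/\log\Delta$. Over-smoothing enters Theorem 2 through the training time, of order $(n/m)(\mu-C\varepsilon)^{-2L}$, and leaves the limiting predictor unchanged.

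## 6 Only Row Normalization Is Optimal for Every Labelled Set

We now take the model of Sabanayagam et al. (2023) at the density where errors begin to appear.

**Assumption 3 (Balanced model at logarithmic degree).** Fix $p\ne q$ in $(0,1]$. We have $M_{ij}=p\pi_i\pi_j$ within classes, $M_{ij}=q\pi_i\pi_j$ between classes, and $\Delta/\log n\to\kappa\in(0,\infty)$. Moreover, with $\bar\pi$ the mean of the $\pi_i$:

- each class has $(1+o(1))n/K$ nodes;
- the ratios $\pi_i/\bar\pi$ are bounded, and their empirical law in each class converges to that of one non-constant variable $\vartheta$;
- $\min_i\pi_i/\bar\pi\to\theta_{\min}>0$, and for each $\gamma>0$ every class has $\Omega(n)$ unlabelled nodes with $\pi_i/\bar\pi\le\theta_{\min}+\gamma$;
- each $\beta_k$ converges to a limit, again denoted $\beta_k$.

Let $(\bar p,\bar q)=(p,q)/(p+(K-1)q)$ and $\sigma=\mathrm{sign}(p-q)$. Let $\mathbf P$ be the $K\times K$ matrix with diagonal entries $\bar p$ and other entries $\bar q$. For $k\ne l$, define
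$$v^{kl}_h=\sigma\big[\beta_k(\mathbb 1[h=k]-\bar q)-\beta_l(\mathbb 1[h=l]-\bar q)\big],$$
$$\psi_{kl}(x)=\sum_{h=1}^KP_{kh}\,\mathbb E\big[\vartheta\big(1-e^{-x\vartheta^sv^{kl}_h}\big)\big],\qquad I_{kl}=\max_{x\ge0}\psi_{kl}(x),\qquad I=\min_{k\ne l}I_{kl}.$$

**Theorem 3 (Error exponent of every convolution).** *Let Assumptions 1–3 hold and let $(d,t)$ be admissible. Let $\mathrm{Err}$ be the number of unlabelled nodes that $\mathbf F_t$ misclassifies.*

1. *If $\kappa\theta_{\min}I>1$, then $\mathrm{Err}=0$ w.h.p.*
2. *If $\kappa\theta_{\min}I<1$, then $\mathrm{Err}=n^{1-\kappa\theta_{\min}I+o_P(1)}$.*

**Theorem 4 (Ranking of convolutions).** *Let Assumptions 2 and 3 hold, and put $I^*=(\sqrt{\bar p}-\sqrt{\bar q})^2$.*

1. *We have $I\le I^*$, with equality if and only if $a+b=1$ and $\beta_1=\dots=\beta_K$. Hence $(a,b)=(1,0)$ is the only choice with $I=I^*$ for every labelled set.*
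2. *For every labelled set, $I_{col}>I_{adj}$.*
3. *If $K=m=2$ and the $\theta_i$ of the two labelled nodes have different limits, then*
$$I^*=I_{row}>I_{sym}>I_{col}>I_{adj}.$$
4. *Let $\kappa\theta_{\min}I^*<1$ and consider any estimator, which may know $p$, $q$ and all $\pi_i$. One can change the classes of $o(n)$ unlabelled nodes so that its probability of exact recovery tends to zero. One can also do so such that its expected number of errors is at least $n^{1-\kappa\theta_{\min}I^*-o(1)}$.*

Since $I\le I^*<1$, Assumption 2 allows both sides of every threshold in Theorem 3.

**Comparison of graph convolutions.** Take $K=m=2$, $p=0.8$, $q=0.1$, and labelled nodes whose expected degrees have ratio $4$. Formula (10) below gives exact recovery thresholds $\kappa\theta_{\min}\approx2.7$ for row, $4.9$ for sym and $11.3$ for col. The threshold for adj is larger still.

For the representative labelled sets of Corollary 1, we get $I_{row}=I_{sym}=I_{col}>I_{adj}$. The first two steps of the ranking then show in the squared error, and the last step shows in the exponent.

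The middle step can also be reversed. Let class 1 have labelled nodes with $\theta_i\to\frac12,\frac32$, and let class 2 have one with $\theta_i\to\frac54$. Then $\beta_1=\beta_2=\frac45$ for col, whereas $\beta_1\ne\beta_2$ for sym. Thus $I_{col}=I^*>I_{sym}$.

## 7 Discussion

**Related Work.** The closest work is Sabanayagam et al. (2023), which lists random adjacency matrices and the link between kernel and performance as open directions. Convergence of GCNs and graph NTKs on large graphs is known at fixed depth (Keriven et al., 2020; Krishnagopal & Ruiz, 2023). Ayday et al. (2025) derive exact generalisation errors of linear GNNs by signal processing methods.

In the contextual block model, Wang et al. (2024) prove linear separability after $O(\log n)$ corrected convolutions at degree $\log^3n$. Chen et al. (2026) treat the symmetrically normalized version at degree $\log^Bn$ with $B>4$. Their entrywise bound loses a factor $\sqrt{\log n}$ per layer. Our Lemma 2 loses this factor once, and holds at degree $\log n$ and every depth. Wang & Wang (2024) reach the exact recovery threshold with a trained one-step convolution and a constant fraction of labels. These three papers allow noisy features, which we do not, but they have no degree corrections and do not rank normalizations. The effect of normalization has also been studied for Laplacian regularization (Mai & Couillet, 2018) and spectral embedding (Modell & Rubin-Delanchy, 2021).

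The exponent $I^*$ is known from community detection (Abbe et al., 2016; Mossel et al., 2016; Gao et al., 2018), and Theorem 4(4) adapts the standard lower bound. Leave-one-out analysis and one-step approximations like $\mathbf U^*$ come from Abbe et al. (2020); see Deng et al. (2021) for Laplacians. Entrywise control through powers of the noise matrix appears in Erdős et al. (2013) and Eldridge et al. (2018).

**Conclusion.** On sampled graphs, a convolution can lose accuracy by weighting neighbours according to their degrees, or by scaling classes according to the degrees of their labelled nodes. Theorem 3 quantifies both losses, and only row normalization always avoids them.

**Possible extensions.** Like the theorem they extend, our results concern linear activations and orthonormal features. We additionally need bounded ratios of expected degrees and a well-conditioned $\mathbf B$, which excludes $p=q$. Training to convergence is covered only for one label per class, and otherwise we use early stopping. We leave the removal of these restrictions open.

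## A Mathematical Derivations and Proofs

We first construct a norm that controls individual nodes and in which the graph noise is small. Theorems 1 and 2 follow by perturbation in this norm. Theorems 3 and 4 then reduce to large deviations of the vote. Throughout, $n$ is large and $\mathbf H=\varepsilon(\mathbf A-\mathbf M)$. Assumption 2 gives $\Delta\ge\log n$ and $M_{ij}\le C_0\Delta/n$.

### A.1 A norm adapted to the graph

**Lemma 1.** *There are constants $c>0$ and $C_1\ge1$ such that w.h.p. $\|\mathbf H\|\le C_1$ and $c\le\hat\theta_i\le C_1$ for all $i$.*

*Proof.* Lei & Rinaldo (2015, Theorem 5.2) show the following for graphs with independent edges. If $d_*\ge\max(n\max_{ij} M_{ij},\log n)$, then $\|\mathbf A-\mathbf M\|\le C\sqrt{d_*}$ with probability at least $1-1/n$. Loops change this norm by at most one.

The upper bound on the degrees follows from Chernoff's inequality. For the lower bound, a sum $X$ of independent indicators satisfies
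$$\mathbb P(X\le\gamma\,\mathbb EX)\le\exp\big(-(1-\gamma+\gamma\log\gamma)\mathbb EX\big),\qquad 0<\gamma<1. \tag{3}$$
If $\mathbb EX\ge(1+\eta/2)\log n$ and $\gamma$ is a small constant, this is at most $n^{-1-\eta/4}$. A union bound completes the proof. $\square$

Fix an alphabet of $J=O(1)$ *letters*. One letter is $\mathbf H$. Each other letter has the form $\mathrm{diag}(g_i(\hat\theta_i))$ with deterministic $1$-Lipschitz functions $g_i:\mathbb R\to[-1,1]$. A *word* $w$ is a product of $|w|\ge0$ letters.

**Lemma 2.** *There are constants $C_*,C_4$ such that w.h.p. every word satisfies*
$$\|w\mathbf 1\|_\infty\le C_4\,\omega\sqrt{\log n}\,(2C_*)^{|w|}.$$

*Proof.* Take $C_*=\max(2JC_1,\,C_0+C_1+2)$, and put $R_k=\omega C_*^k$ and $r_k=C_1^k/R_k\le1$.

**Leaving out one node.** Let $\mathbf H^{(i)}$ be $\mathbf H$ with row and column $i$ set to zero. In a diagonal letter, set entry $i$ to zero and replace entry $j\ne i$ by $g_j(\hat\theta_j-A_{ij}/\Delta)$. These substitutions turn $w$ into a matrix $w^{(i)}$. Put
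$$\mathbf u_w=w\mathbf 1,\qquad \mathbf u_w^{(i)}=w^{(i)}(\mathbf 1-\mathbf e_i),\qquad \delta_w(i)=\|\mathbf u_w-\mathbf u_w^{(i)}\| .$$
The vector $\mathbf u_w^{(i)}$ is independent of row $i$ of $\mathbf A$ and vanishes at $i$. Hence $|u_w(i)|\le\delta_w(i)$. For the empty word, $\delta_w=\mathbf 1$. Define
$$\xi_w(i)=\max\Big\{\Big|\sum_jH_{ij}u_w^{(i)}(j)\Big|,\ \Big|\sum_jH_{ij}|u_w^{(i)}(j)|\Big|\Big\}.$$
Suppose $\|\mathbf H\|\le C_1$ and $|w|=k$, so that $\|\mathbf u_w^{(i)}\|\le C_1^k\sqrt n$. If $w'$ is a letter times $w$, then
$$\delta_{w'}(i)\le C_1\delta_w(i)+C_0C_1^k+\xi_w(i). \tag{4}$$
For the letter $\mathbf H$, this holds because $(\mathbf H-\mathbf H^{(i)})\mathbf u_w^{(i)}=\mathbf e_i\sum_jH_{ij}u_w^{(i)}(j)$. For a diagonal letter, the corresponding vector has norm at most $\Delta^{-1}\sum_jA_{ij}|u_w^{(i)}(j)|$, and we substitute $A_{ij}/\Delta=M_{ij}/\Delta+\varepsilon H_{ij}$.

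**An Orlicz norm.** Let $\varphi=\cosh-1$ and $\|\mathbf x\|_\varphi=\inf\{R>0:n^{-1}\sum_j\varphi(x_j/R)\le1\}$. This norm is monotone in the $|x_j|$, and $\|\mathbf 1\|_\varphi\le1$. The power series of $\varphi$ gives $\sum_j\varphi(x_j)\le\varphi(\|\mathbf x\|)$. Consequently $\|\mathbf u_w-\mathbf u_w^{(i)}\|_\varphi\le\|\delta_w(i)\mathbf e_i\|_\varphi\le\|\delta_w\|_\varphi$, and so
$$\|\mathbf u_w^{(i)}\|_\varphi\le2\|\delta_w\|_\varphi\quad\text{for every }i. \tag{5}$$

**Concentration of one row.** For $|w|=k$, the event
$$\mathcal E_{w,i}=\{\|\mathbf u_w^{(i)}\|_\varphi\le2R_k,\ \|\mathbf u_w^{(i)}\|\le C_1^k\sqrt n\}$$
is independent of row $i$. Condition on the graph without node $i$, and suppose this event holds. Let $\mathbf y$ be $\mathbf u_w^{(i)}/(2R_k)$ or its entrywise absolute value. For $|x|\le\sqrt\Delta/4$,
$$\begin{aligned}\log\mathbb E\,e^{x\sum_jH_{ij}y_j}&\le\sum_jM_{ij}\big(e^{x\varepsilon y_j}-1-x\varepsilon y_j\big)\le\frac{C_0x^2}{2n}\sum_jy_j^2e^{|y_j|/4}\\&\le\frac{C_0x^2}2\Big(\frac1n\sum_jy_j^2\Big)^{1/2}\Big(\frac1n\sum_jy_j^2e^{|y_j|/2}\Big)^{1/2}\le C_2x^2r_k .\end{aligned}$$
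The last step uses $y^2e^{|y|/2}\le C\cosh y$.

Put $\tilde\xi_w(i)=\xi_w(i)\mathbb 1[\mathcal E_{w,i}]$. Taking $x=\pm1$ gives $\mathbb E\varphi(\tilde\xi_w(i)/(2R_k))\le Cr_k$. Markov's inequality then yields
$$\mathbb P(\|\tilde\xi_w\|_\varphi>2R_k)\le Cr_k .$$
Taking $x=\pm\sqrt{\log n}/4$ gives, for a large constant $C_3$,
$$\mathbb P\big(\tilde\xi_w(i)>C_3(k+1)R_k\sqrt{\log n}\big)\le4n^{-3(k+1)} .$$
There are $J^k$ words of length $k$, and $J^kr_k\le2^{-k}/\omega$. The probability that any of these exceptional events occurs is therefore $O(1/\omega+n^{-2})$.

**Induction.** Assume that none occurs and that $\|\mathbf H\|\le C_1$. Suppose $|w|=k$ and $\|\delta_w\|_\varphi\le R_k$, which is true for $k=0$. By (5), all $\mathcal E_{w,i}$ hold, so $\xi_w=\tilde\xi_w$. Then (4) gives $\|\delta_{w'}\|_\varphi\le(C_1+C_0+2)R_k\le R_{k+1}$. Hence $\xi_w=\tilde\xi_w$ for all words.

Using (4) again, with $k+1\le2^k$, we get
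$$\|\delta_{w'}\|_\infty\le C_1\|\delta_w\|_\infty+(C_0+C_3)\,\omega\sqrt{\log n}\,(2C_*)^k .$$
A second induction proves the lemma with $C_4=C_0+C_3+1$. $\square$

From now on we work on the events of Lemmas 1 and 2. For $\mathbf x\in\mathbb C^n$, define the norm
$$[\![\mathbf x]\!]=\sup_w\,(2C_*)^{-|w|}\max\Big\{\frac{\|w\mathbf x\|}{\sqrt n},\ \frac{\|w\mathbf x\|_\infty}{C_4\omega\sqrt{\log n}}\Big\}.$$
It is finite because $\|w\|\le C_1^{|w|}$. Every letter has operator norm at most $2C_*$ for this norm, and
$$[\![\mathbf 1]\!]\le1,\qquad \|\mathbf x\|\le\sqrt n\,[\![\mathbf x]\!],\qquad \|\mathbf x\|_\infty\le C\omega\sqrt{\log n}\,[\![\mathbf x]\!]. \tag{6}$$
Since $\mathbf A/\Delta=\mathbf M/\Delta+\varepsilon\mathbf H$ and $\varepsilon\sqrt{\log n}\le1$, we also have
$$\|(\mathbf A/\Delta)\mathbf x\|_\infty\le C\omega[\![\mathbf x]\!]. \tag{7}$$

For an $n\times K$ matrix, $[\![\cdot]\!]$ denotes the largest norm of a column. For an $n\times n$ matrix $\mathbf W$, let $\|\mathbf W\|_\star$ be the maximum of $\|\mathbf W\|$ and the $[\![\cdot]\!]$-operator norms of $\mathbf W$ and $\mathbf W^\top$. This norm is submultiplicative. By (6), $n\times K$ matrices satisfy
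$$\|\mathbf Y_1\mathbf Y_2^\top/n\|_\star,\ \|\mathbf Y_1^\top\mathbf Y_2/n\|\le K[\![\mathbf Y_1]\!][\![\mathbf Y_2]\!].$$

### A.2 Theorem 1: NTK of the sampled graph

**The alphabet.** Besides $\mathbf H$, we use the following diagonal matrices:

- $\mathbf I_T$, $\hat{\mathbf D}^{-a}$ and $\hat{\mathbf D}^{-b}$;
- $\mathrm{diag}(\mathbf y)$, where $\mathbf y$ is a column of $\mathbf Z$, $\bar{\mathbf D}\mathbf Z$, $\bar{\mathbf U}$ or $\bar{\mathbf V}$;
- $\mathrm{diag}\big(y_i(\hat\theta_i^{-e}-\theta_i^{-e})/(\hat\theta_i-\theta_i)\big)$, for the same $\mathbf y$ and $e\in\{a,b\}$.

The divided differences extend smoothly to $\hat\theta_i=\theta_i$. After clipping $\hat\theta_i$ to $[c,C_1]$ and dividing by a constant, each matrix is a valid letter. Clipping has no effect on the event of Lemma 1. Since $\hat\theta-\theta=\varepsilon\mathbf H\mathbf 1$, we obtain
$$[\![\mathbf y]\!]\le C,\qquad [\![(\hat{\mathbf D}^{-e}-\bar{\mathbf D}^{-e})\mathbf y]\!]\le C\varepsilon. \tag{8}$$
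Now write
$$\mathbf S=\tfrac1n(\hat{\mathbf D}^{-a}\bar{\mathbf D}\mathbf Z)\,\mathbf B\,(\hat{\mathbf D}^{-b}\bar{\mathbf D}\mathbf Z)^\top+\varepsilon\hat{\mathbf D}^{-a}\mathbf H\hat{\mathbf D}^{-b}.$$
It follows that $\|\bar{\mathbf S}\|_\star\le C$ and $\|\mathbf S-\bar{\mathbf S}\|_\star\le C\varepsilon$.

**The invariant subspace.** Conjugation by $\mathrm{diag}(\nu)^{1/2}$, which has bounded condition number, makes $\bar{\mathbf\Lambda}$ symmetric. Put $\bar{\mathbf\Pi}=\bar{\mathbf U}\bar{\mathbf V}^\top/n$. On the circle $|\zeta|=\mu/2$, the resolvent
$$(\zeta-\bar{\mathbf S})^{-1}=\zeta^{-1}(\mathbf I-\bar{\mathbf\Pi})+\tfrac1n\bar{\mathbf U}(\zeta-\bar{\mathbf\Lambda})^{-1}\bar{\mathbf V}^\top$$
is bounded in $\|\cdot\|_\star$. By a Neumann series, the resolvent of $\mathbf S$ exists there and differs from it by at most $C\varepsilon$. The Riesz projection
$$\mathbf\Pi=\mathbf I-\frac1{2\pi\mathrm i}\oint_{|\zeta|=\mu/2}(\zeta-\mathbf S)^{-1}d\zeta$$
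is real, commutes with $\mathbf S$, and satisfies $\|\mathbf\Pi-\bar{\mathbf\Pi}\|_\star\le C\varepsilon$. In particular it has rank $K$. Because $\bar{\mathbf S}(\mathbf I-\bar{\mathbf\Pi})=\mathbf 0$, we have $\|\mathbf S(\mathbf I-\mathbf\Pi)\|_\star\le C\varepsilon$.

Define
$$\mathbf U=\mathbf\Pi\bar{\mathbf U},\quad \mathbf V^\top=(\bar{\mathbf V}^\top\mathbf U/n)^{-1}\bar{\mathbf V}^\top\mathbf\Pi,\quad \mathbf\Lambda=\mathbf V^\top\mathbf S\mathbf U/n,\quad \mathbf G=\mathbf V^\top\mathbf V/n .$$
Then $\mathbf V^\top\mathbf U=n\mathbf I$, $\mathbf\Pi=\mathbf U\mathbf V^\top/n$ and $\mathbf S\mathbf U=\mathbf U\mathbf\Lambda$. The quantities $[\![\mathbf U-\bar{\mathbf U}]\!]$, $[\![\mathbf V-\bar{\mathbf V}]\!]$, $\|\mathbf\Lambda-\bar{\mathbf\Lambda}\|$ and $\|\mathbf G-\bar{\mathbf G}\|$ are all at most $C\varepsilon$. Hence $\mathbf G\succeq c\mathbf I$, and the same conjugation as above gives
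$$\|\mathbf\Lambda^{-L}\|\le C(\mu-C\varepsilon)^{-L}. \tag{9}$$

**The kernel.** We have $\mathbf S^L=\mathbf U\mathbf\Lambda^L\mathbf V^\top/n+\mathbf R$, where $\mathbf R=(\mathbf S(\mathbf I-\mathbf\Pi))^L$ and $\|\mathbf R\|_\star\le(C\varepsilon)^L$. Let $\mathbf Q=\mathbf V\mathbf G^{-1}\mathbf V^\top/n$ be the orthogonal projection onto the range of $\mathbf V$, so that $\|\mathbf Q\|_\star\le C$. Set
$$\mathbf U_d=\mathbf U+\mathbf R\mathbf V\mathbf G^{-1}\mathbf\Lambda^{-L},\qquad \mathbf N_d=\mathbf R(\mathbf I-\mathbf Q)\mathbf R^\top .$$
Then $\mathbf S^L\mathbf V=\mathbf U_d\mathbf\Lambda^L\mathbf G$ and $\mathbf S^L(\mathbf I-\mathbf Q)=\mathbf R(\mathbf I-\mathbf Q)$. Inserting $\mathbf I=\mathbf Q+(\mathbf I-\mathbf Q)$ between the two factors of $\mathbf\Theta_d$ gives the stated decomposition, with $\mathbf N_d\succeq\mathbf 0$ and $\|\mathbf N_d\|_\star\le(C/\Delta)^L$.

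Since $L\ge2$, we have $[\![\mathbf U_d-\mathbf U]\!]\le(C\varepsilon)^L\le C\varepsilon^2$. By (6), this gives the Frobenius bound and $\|\mathbf U_d-\mathbf U\|_{\max}\le C\omega\varepsilon$.

Finally,
$$\mathbf U\mathbf\Lambda-\mathbf U^*\bar{\mathbf\Lambda}=\hat{\mathbf D}^{-a}(\mathbf A/\Delta)\big(\hat{\mathbf D}^{-b}\mathbf U-\bar{\mathbf D}^{-b}\bar{\mathbf U}\big).$$
By (8), the last factor has $[\![\cdot]\!]$-norm at most $C\varepsilon$. By (7), all entries on the left are therefore at most $C\omega\varepsilon$ in absolute value. The degree bounds give $\|\mathbf U^*\|_{\max}\le C$. Multiplying by $\mathbf\Lambda^{-1}$ yields $\|\mathbf U-\mathbf U^*\|_{\max}\le C\omega\varepsilon$. $\square$

### A.3 Theorem 2 and Corollary 1: Output of the trained network

**The labelled rows.** On the event of Lemma 1, entry $(i,l)$ of $(\mathbf U^*-\bar{\mathbf U})\bar{\mathbf\Lambda}$ is bounded in absolute value by
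$$C|\hat\theta_i-\theta_i|+C\Delta^{-1}\Big|\sum_j(A_{ij}-M_{ij})\theta_j^sZ_{jl}\Big| .$$
This bound has second moment at most $C\varepsilon^2$. Markov's inequality and Theorem 1 give, w.h.p. and for all $d$,
$$\|\mathbf I_T(\mathbf U_d-\bar{\mathbf U})\|_F\le C\omega\varepsilon\sqrt m .$$
The diagonal matrix $\mathbf\Gamma=\bar{\mathbf U}^\top\mathbf I_T\bar{\mathbf U}/m$ has diagonal entries in $[c,C]$, and $\bar{\mathbf U}^\top\mathbf I_T\mathbf Z/m=\mathbf\Gamma\boldsymbol\beta$. Put $\mathbf\Sigma=\mathbf\Lambda^L\mathbf G(\mathbf\Lambda^L)^\top$. By (9), $\|\mathbf\Sigma^{-1}\|\le C(\mu-C\varepsilon)^{-2L}$.

**Reduction to ridge regression.** Let $\mathcal C$ be the contour formed by the arc $\{|\lambda|=1/t,\ |\arg\lambda|\le3\pi/4\}$ and the two radial rays from its ends to infinity, oriented counterclockwise around $(-\infty,0]$. The eigenvalues of $\mathbf\Theta_d\mathbf I_T$ are real and nonnegative. By (1) and Cauchy's formula,
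$$\mathbf F_t=(\mathbf I-e^{-t\mathbf\Theta_d\mathbf I_T})\mathbf Z=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{e^{t\lambda}}\lambda\,\mathbf F^\lambda\,d\lambda,\qquad \mathbf F^\lambda=(\lambda+\mathbf\Theta_d\mathbf I_T)^{-1}\mathbf\Theta_d\mathbf I_T\mathbf Z .$$
The weight $e^{t\lambda}/(2\pi\mathrm i\lambda)$ integrates to one. Rescaling $\lambda$ shows that $\int_{\mathcal C}|e^{t\lambda}/\lambda|\,|t\lambda|^j\,|d\lambda|\le C$ for $j\in\{-1,0,1\}$. It thus suffices to prove the two bounds for $\mathbf F^\lambda$ with $\lambda\in\mathcal C$, replacing $e_1$ by $e_1/|t\lambda|$ and $e_2$ by $e_2|t\lambda|$.

**Solving the ridge problem.** Let $\chi=\|\mathbf N_d\|_\star/|\lambda|$. Choosing the constant in $e_1$ large ensures $\chi\le c'e_1/|t\lambda|\le c'$ for any prescribed constant $c'>0$.

The residual $\mathbf E=\mathbf I_T(\mathbf Z-\mathbf F^\lambda)$ satisfies $\lambda\mathbf F^\lambda=\mathbf\Theta_d\mathbf E$. Therefore
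$$\mathbf F^\lambda=\mathbf U_d\mathbf Y+\mathbf N_d\mathbf E/\lambda,\qquad \mathbf Y=\mathbf\Sigma\mathbf U_d^\top\mathbf E/(n\lambda).$$
It follows that $\mathbf E=\mathbf\Omega\mathbf I_T(\mathbf Z-\mathbf U_d\mathbf Y)$ with $\mathbf\Omega=(\mathbf I+\mathbf I_T\mathbf N_d\mathbf I_T/\lambda)^{-1}$. This matrix commutes with $\mathbf I_T$, and $\|\mathbf\Omega-\mathbf I\|_\star\le C\chi$. Substituting into the definition of $\mathbf Y$ gives
$$\Big(\frac1m\mathbf U_d^\top\mathbf I_T\mathbf\Omega\mathbf I_T\mathbf U_d+\frac{n\lambda}m\mathbf\Sigma^{-1}\Big)\mathbf Y=\frac1m\mathbf U_d^\top\mathbf I_T\mathbf\Omega\mathbf I_T\mathbf Z .$$
By the estimate on the labelled rows, this reads
$$\Big(\mathbf\Gamma+\frac{n\lambda}m\mathbf\Sigma^{-1}+O(\omega\varepsilon+\chi)\Big)\mathbf Y=\mathbf\Gamma\boldsymbol\beta+O(\omega\varepsilon+\chi).$$

For $x,y\ge0$ and $|\arg\lambda|\le3\pi/4$, we have $|x+\lambda y|\ge x/\sqrt2$. Applied to quadratic forms, this shows that the singular values of $\mathbf\Gamma+(n\lambda/m)\mathbf\Sigma^{-1}$ are at least $c$. Hence $\|\mathbf Y\|\le C$. Moving the term with $\mathbf\Sigma^{-1}$ to the right gives
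$$\|\mathbf Y-\boldsymbol\beta\|\le C(\omega\varepsilon+\chi+e_2|t\lambda|).$$
Moreover $[\![\mathbf E]\!]\le C$, so $[\![\mathbf N_d\mathbf E/\lambda]\!]\le C\chi$. Both bounds now follow from (6), Theorem 1 and $\|\mathbf U_d\|_{\max}\le C$.

**Training to convergence.** Let $m=K$, and let a subscript $T$ select the labelled rows. The square matrix $(\mathbf U_d)_T=\bar{\mathbf U}_T+O(\omega\varepsilon)$ has a bounded inverse. Since $\mathbf N_d\succeq\mathbf 0$, we get $(\mathbf\Theta_d)_{TT}\succeq(c^L/n)\mathbf I$. Thus $\mathbf F_\infty=\mathbf\Theta_d\mathbf W$ interpolates the labels, with $\mathbf W$ supported on $T$ and $\|\mathbf W\|_F\le nC^L$.

Write $\mathbf F_\infty=\mathbf U_d\mathbf Y+\mathbf N_d\mathbf W$. The last term has Frobenius norm at most $n(C/\Delta)^L$. Restricting to $T$ and using $\bar{\mathbf U}_T\boldsymbol\beta=\mathbf Z_T$ gives $\|\mathbf Y-\boldsymbol\beta\|\le C\omega\varepsilon+n(C/\Delta)^L$. This proves Theorem 2. $\square$

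**Corollary 1.** The first formula follows from the Frobenius bound. With $\alpha=1-a$, the additional hypothesis gives $\beta_k\to\mathbb E\vartheta^\alpha/\mathbb E\vartheta^{2\alpha}$, and hence the stated limit. The function $g(\alpha)=\log\mathbb E\vartheta^\alpha$ is strictly convex. Therefore $2g(\alpha)-g(2\alpha)$ strictly decreases for $\alpha\ge0$, which gives the order. $\square$

### A.4 Proposition 1: Too few labels

We can write $\mathbf F_t=\mathbf S^L\mathbf W_t$, where $\mathbf W_t$ is gradient flow from zero on $\frac12\|\mathbf I_T(\mathbf S^L\mathbf W-\mathbf Z)\|_F^2$. If $\mathbf W^\circ$ has zero loss, then
$$\mathbf W_t=\big(\mathbf I-e^{-t(\mathbf S^L)^\top\mathbf I_T\mathbf S^L}\big)\mathbf W^\circ,$$
so $\|\mathbf F_t\|_F\le C^L\|\mathbf W^\circ\|_F$. It suffices to find such a matrix with $\|\mathbf W^\circ\|_F^2\le m(C\Delta)^L$.

Let $V_\ell$ be the set of nodes at distance $\ell$ from $T$. For $i\in T$, put $Q_0(i)=\{i\}$. Let $Q_{\ell+1}(i)$ consist of the nodes of $V_{\ell+1}$ whose neighbours in $V_\ell$ all lie in $Q_\ell(i)$.

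Expose the graph by breadth-first search. Unless the degree bound of Lemma 1 fails, $|V_0\cup\dots\cup V_\ell|\le2m(C_1\Delta)^\ell=o(n/\Delta)$ for $\ell<L$. Given a history with this property, the undiscovered nodes $j$ join $Q_{\ell+1}(i)$ independently, with probabilities $(1-o(1))\sum_{v\in Q_\ell(i)}M_{vj}$. The conditional mean of $|Q_{\ell+1}(i)|$ is thus $(1-o(1))\sum_{v\in Q_\ell(i)}\theta_v\Delta$. Apply (3) and a union bound over the $mL\le n$ pairs $(i,\ell)$. W.h.p., $|Q_L(i)|\ge(c\Delta)^L$ for all $i\in T$.

A walk of length $L$ from $T$ to $j\in Q_L(i)$ visits $V_0,\dots,V_L$ in order, so it starts at $i$. Hence $(\mathbf S^L)_{i'j}=0$ for $i'\in T\setminus\{i\}$, while $(\mathbf S^L)_{ij}\ge(c/\Delta)^L$. It follows that
$$s_i:=\sum_{j\in Q_L(i)}(\mathbf S^L)_{ij}^2\ge(c/\Delta)^L .$$
For $j\in Q_L(i)$, let row $j$ of $\mathbf W^\circ$ be $(\mathbf S^L)_{ij}/s_i$ times row $i$ of $\mathbf Z$. Set the other rows to zero. This matrix has zero loss, and $\|\mathbf W^\circ\|_F^2=\sum_i1/s_i\le m(C\Delta)^L$. $\square$

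### A.5 Theorem 3: Error exponents

Assumption 3 implies $\mathbb E\vartheta=1$, $\mathbf B\to K\mathbf P$, and $\theta_i=\pi_i/\bar\pi+o(1)$ uniformly in $i$. Each $\psi_{kl}$ is smooth and concave, with
$$\psi_{kl}(0)=0,\qquad \psi_{kl}'(0)=\beta_k|\bar p-\bar q|\,\mathbb E\vartheta^{1+s}>0 .$$
The numbers $v_k^{kl}$ and $v_l^{kl}$ have opposite signs, so $\psi_{kl}$ tends to $-\infty$ superlinearly in both directions. Its maximum over $\mathbb R$ is attained at a positive point.

**Lemma 3.** *Fix $k\ne l$ and a positive sequence $\delta_n\to0$. Let $X_i=\sum_jA_{ij}w_j$, where the $w_j$ are deterministic and $w_j=\theta_j^sv^{kl}_{z_j}+o(1)$ uniformly.*

*(a) Uniformly over $i$ in class $k$, $\mathbb P(X_i\le\pm\delta_n\Delta)=n^{-\kappa\theta_iI_{kl}+o(1)}$.*

*(b) Let $Q$ be a deterministic subset of class $k$ with $|Q|=n^{1-o(1)}$ and $\max_{i\in Q}\theta_i\to\theta_{\min}$. If $\kappa\theta_{\min}I_{kl}<1$, then at least $n^{1-\kappa\theta_{\min}I_{kl}-o_P(1)}$ nodes of $Q$ have $X_i\le-\delta_n\Delta$.*

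*Proof.* (a) Along any sequence of nodes of class $k$, and for every real $x$,
$$\log\mathbb Ee^{-xX_i}=\sum_j\log\big(1+M_{ij}(e^{-xw_j}-1)\big)=-\theta_i\Delta\,(\psi_{kl}(x)+o(1)).$$
The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle whenever the limiting scaled log moment generating function is finite and differentiable on $\mathbb R$. It applies to $X_i/(\theta_i\Delta)$, with speed $\theta_i\Delta$ and rate $y\mapsto\sup_x(\psi_{kl}(x)-xy)$. This rate is finite and convex, hence continuous. It vanishes at $\psi_{kl}'(0)>0$ and equals $I_{kl}$ at zero, which proves (a).

(b) Fix a small $\gamma>0$ and choose $Q'\subset Q$ of size $\lceil n^{1-\gamma}\rceil$. The sums $X_i'=\sum_{j\notin Q'}A_{ij}w_j$, for $i\in Q'$, are independent. They satisfy (a) by the same computation. By Chernoff's inequality, w.h.p. at least $n^{1-2\gamma-\kappa\theta_{\min}I_{kl}}$ of them are at most $-\delta_n\Delta-\sqrt\Delta$.

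The probability that some node has $\ell=\lceil2/\gamma\rceil$ neighbours in $Q'$ is at most $n(C\Delta n^{-\gamma})^\ell\to0$. Thus w.h.p. $|X_i-X_i'|\le\sqrt\Delta$ on $Q'$. Since $\gamma$ is arbitrary, (b) follows. $\square$

We have $\bar{\mathbf\Lambda}\to\mathbb E[\vartheta^{1+s}]\,\mathbf P$ and $\mathbf P^{-1}=(\mathbf I-\bar q\mathbf 1\mathbf 1^\top)/(\bar p-\bar q)$. Therefore
$$(\mathbf U^*\boldsymbol\beta)_{ik}-(\mathbf U^*\boldsymbol\beta)_{il}=\frac{\hat\theta_i^{-a}}{|\bar p-\bar q|\,\mathbb E\vartheta^{1+s}}\cdot\frac{X_i^{kl}}\Delta,$$
where $X_i^{kl}$ has the form in Lemma 3. By Lemma 1, the first factor lies in $[c,C]$ w.h.p.

Apply Theorem 2 with $\omega$ growing slowly enough. There is a deterministic $\delta_n\to0$ such that w.h.p., for every class $k$ and every node $i$ in it:

- $i$ is classified correctly if $X_i^{kl}>\delta_n\Delta$ for all $l\ne k$;
- $i$ is misclassified if $X_i^{kl}\le-\delta_n\Delta$ for some $l\ne k$.

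By Lemma 3(a), the expected number of nodes violating the first condition is at most $n^{1-\kappa\theta_{\min}I+o(1)}$. Markov's inequality gives part 1 and the upper bound in part 2.

For the lower bound, choose $k,l$ with $I_{kl}=I$. Letting $\gamma$ decrease slowly in Assumption 3 gives a set $Q$ of $\lfloor n/\log n\rfloor$ unlabelled nodes of class $k$ with $\max_{i\in Q}\theta_i\to\theta_{\min}$. Lemma 3(b) completes the proof. $\square$

### A.6 Theorem 4: Ranking of convolutions

**Part 1.** Fix two classes $k\ne l$. Since $v^{lk}=-v^{kl}$, we may order them so that $\sum_h\sqrt{P_{kh}P_{lh}}\,v_h^{kl}\le0$. For $\rho>0$, convexity gives
$$1-e^{-y}\le1-\rho+\rho\log\rho+\rho y,$$
with equality only at $y=-\log\rho$. Take $\rho_h=\sqrt{P_{lh}/P_{kh}}$ and $y=x\vartheta^sv_h^{kl}$. A direct calculation gives $\sum_hP_{kh}(1-\rho_h+\rho_h\log\rho_h)=I^*$. Hence, for $x\ge0$,
$$\psi_{kl}(x)\le I^*+x\,\mathbb E[\vartheta^{1+s}]\sum_h\sqrt{P_{kh}P_{lh}}\,v_h^{kl}\le I^* .$$

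If $I=I^*$, equality holds at the maximizer $x>0$. Then, almost surely,
$$x\vartheta^sv_k^{kl}=\tfrac12\log(p/q)=-x\vartheta^sv_l^{kl}.$$
As $\vartheta$ is non-constant, $s=0$. Moreover,
$$0=v_k^{kl}+v_l^{kl}=\sigma(\beta_k-\beta_l)(1-2\bar q).$$
We have $\bar q\ne\frac12$ because $p>0$ and $p\ne q$, so $\beta_k=\beta_l$. This holds for every pair.

Conversely, suppose $s=0$ and all $\beta_k$ equal $\beta$. Then $\psi_{kl}(x)=\bar p(1-e^{-x\sigma\beta})+\bar q(1-e^{x\sigma\beta})$, whose maximum is $I^*$. Finally, $a=1$ gives $\beta_k=1$ for every labelled set. If $a\ne1$, one label per class with different limiting $\theta_i$ gives unequal $\beta_k=\theta_i^{a-1}$.

**Part 2.** Both convolutions have $a=0$, so they have the same $v^{kl}$. Jensen's inequality under the size-biased law of $\vartheta$ gives
$$\mathbb E[\vartheta(1-e^{-x\vartheta v})]\le1-e^{-xv\,\mathbb E\vartheta^2},$$
strictly if $xv\ne0$. Thus $\psi_{kl}^{adj}(x)<\psi_{kl}^{col}(x\,\mathbb E\vartheta^2)$ for all $x>0$. Evaluating at the maximizer of the left side proves the claim.

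**Part 3.** Let $K=2$ and $s=0$, and put $p_+=\max(\bar p,\bar q)$ and $p_-=\min(\bar p,\bar q)$. With $\tau=(\beta_kp_-+\beta_lp_+)/(\beta_kp_++\beta_lp_-)$, rescaling $x$ gives
$$I_{kl}=\max_{x\ge0}\big[p_+(1-e^{-x})+p_-(1-e^{\tau x})\big]=1-p_+\Big(1+\frac1\tau\Big)\Big(\frac{\tau p_-}{p_+}\Big)^{1/(1+\tau)}. \tag{10}$$
The maximizer is positive, so this expression strictly decreases in $\tau$. In turn, $\tau$ strictly increases in $\beta_l/\beta_k$. Hence $I$ strictly decreases in $\max_k\beta_k/\min_k\beta_k$.

If the two labelled nodes have limiting ratio of expected degrees $R>1$, this quotient equals $1$ for row, $\sqrt R$ for sym and $R$ for col. Parts 1 and 2 supply the remaining relations.

**Part 4.** Take a set $Q$ of $\lfloor n/\log n\rfloor$ unlabelled nodes as in A.5. Give them independent uniform classes in $\{1,2\}$ and keep the $\pi_i$ unchanged. Every outcome satisfies Assumptions 2 and 3, after slightly decreasing $c_0$ and $\eta$.

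For $i\in Q$, let $k$ be its class and $l$ the other element of $\{1,2\}$. Given all other classes, the log-likelihood ratio of $k$ against $l$ is
$$\mathcal L_i=\log(p/q)\sum_jA_{ij}\big(\mathbb 1[z_j=k]-\mathbb 1[z_j=l]\big)+o(\Delta),$$
uniformly on the event of Lemma 1. Here we used that the expected degrees of $i$ under the two hypotheses differ by $o(\Delta)$, and that the remaining terms are $O(1+\Delta^2/n)$.

The leading term is $|\log(p/q)|$ times the statistic of Lemma 3 for row normalization. One of the two classes contains at least half of $Q$. By Lemma 3(b), at least $n^{1-\kappa\theta_{\min}I^*-o_P(1)}$ nodes of $Q$ have $\mathcal L_i<0$. This holds along every sequence of outcomes, and hence under the random assignment.

If some $\mathcal L_i<0$, the true assignment does not maximize the posterior. The posterior maximizer has the largest probability of exact recovery, so this probability tends to zero for every estimator.

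Similarly, the likelihood ratio test is optimal for node $i$ even when all other classes are revealed. Every estimator therefore makes at least
$$\sum_{i\in Q}\mathbb P(\mathcal L_i<0)\ge n^{1-\kappa\theta_{\min}I^*-o(1)}$$
errors in expectation. Each of the two bounds holds on average over the assignment, so each holds for some assignment. $\square$
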